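# A Short Proof that Learning Tree Predictors is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree structured models make joint prediction of many labels fast, but the tree must often be chosen from data. A theorem of Meshi, Eban, Elidan and Globerson states that it is NP-hard to decide whether any tree model fits a given training set. We give a short, self-contained proof by reduction from satisfiability. It uses binary labels, a single weight per edge, and one training example for each variable and each clause. The examples only have to force the presence of edges, so no parameter values need to be identified. The argument also extends to a standard multi-label model without bias terms, where it rules out constant factor approximation of the max-margin objective unless P = NP.

## 1 Introduction

Many prediction tasks, such as tagging a document with topics, have several outputs that depend on one another. A common approach scores each joint assignment by a sum of terms over the vertices and edges of a graph, and returns the assignment of highest score. On a tree this maximization takes time linear in the number of outputs. When the application does not suggest a tree, one would like to learn it.

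For maximum likelihood in a generative model, this is a maximum spanning tree computation [Chow and Liu, 1968]. For discriminative learning, Meshi et al. [2013, Theorem 3.1] state that even deciding whether some tree fits the data is NP-hard. Theirs is the only earlier argument we know of. It reduces from the bounded-degree spanning tree problem, with $n+1$ labels for each of $n$ outputs. It first designs parameters under which prediction computes the maximum degree of the tree. Three further families of training examples are then used to fix those parameters exactly.

Our contribution is a proof that needs neither stage. It rests on one observation: if a label is on although its own bias favors off, then it must have a neighbor that is on. A single training example can therefore require that a vertex $v$ have a neighbor in a set $C$. Such requirements express clauses directly, and the absence of triangles in a tree keeps the truth assignment consistent. The whole proof is in Section 3, and the only outside fact it uses is the NP-hardness of satisfiability. Section 4 gives an extension.

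## 2 Tree Predictors

We use the setting of Meshi et al. [2013]. Let $x$ be an input, $y=(y_1,\dots,y_n)$ a discrete output, and $T$ a spanning tree on the $n$ output variables. Given features $\phi$ and weights $w$, the score of $y$ is

$$S(y;x,T,w)=\sum_{ij\in T} w_{ij}^\top\phi_{ij}(x,y_i,y_j)+\sum_i\Big(w_i^\top\phi_i(x,y_i)+x_i(y_i)\Big), \qquad (1)$$

where the bias terms $x_i(y_i)$ are supplied by the input. The model $(T,w)$ *fits* an example $(x^m,y^m)$ if $y^m=\operatorname{argmax}_y S(y;x^m,T,w)$. This may be read as asking that $y^m$ be a maximizer, or that it be the only one. Our proof covers both readings.

A very restricted case of Eq. (1) will suffice. Take $y_i\in\{0,1\}$, $\phi_{ij}=y_iy_j$, $\phi_i=0$, and $x_i(y_i)=x_iy_i$ for a vector $x\in\mathbb{Z}^n$. Then

$$S(y;x,T,w)=\sum_{ij\in T}w_{ij}y_iy_j+\sum_i x_iy_i. \qquad (2)$$

We write $\mathbf{1}_A$ for the assignment that equals 1 exactly on the set $A$.

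## 3 Fitting a Tree is NP-hard

**Theorem 3.1.** *Deciding whether some tree $T$ and weights $w$ fit every example in a given training set $\{(x^m,y^m)\}_{m=1}^M$ is NP-hard. This holds already for the binary model of Eq. (2), with $|x^m_i|\le 2n$.*

*Proof.* We reduce from satisfiability of CNF formulas, which is NP-hard [Cook, 1971]. Given a formula, create a vertex for each literal $z$ and $\bar z$ of each variable, and one more vertex $r$. Let $n$ be the number of vertices. A *request* is a pair $(v,C)$, where $C$ is a set of vertices and $v$ is a vertex outside it. A tree *meets* the request if $v$ has a neighbor in $C$. Viewing clauses as sets of literals, we make the requests

$$(z,\{\bar z\})\ \text{ for each variable } z,\qquad (r,C)\ \text{ for each clause } C.$$

**From formulas to trees:** The formula is satisfiable if and only if some tree meets all the requests. Indeed, given a satisfying assignment, join $r$ to each true literal and each true literal to its negation. This is a spanning tree, and it meets every request. Conversely, a tree that meets the requests contains every edge $z\bar z$. It has no triangle, so $r$ is never adjacent to both $z$ and $\bar z$. We can thus make all neighbors of $r$ true, and this satisfies every clause.

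**From requests to examples:** For each request $(v,C)$, the training set has one example, with output $\mathbf{1}_{C\cup\{v\}}$ and input

$$x_i=\begin{cases}1 & i\in C\\ -1 & i=v\\ -2n & \text{otherwise.}\end{cases}\qquad (3)$$

This takes polynomial time to construct. By Eq. (2), switching $y_i$ from 0 to 1 with the other labels held fixed changes the score by

$$g_i(y)=x_i+\sum_{j:\,ij\in T}w_{ij}y_j. \qquad (4)$$

Suppose that $T$ does not meet $(v,C)$. Then all neighbors of $v$ are off in $\mathbf{1}_{C\cup\{v\}}$, so $g_v=-1$ there. Switching $v$ off raises the score. Hence the required output is not a maximizer, whatever the weights.

Suppose that $T$ meets $(v,C)$, and give every edge of $T$ weight 2. The sum in Eq. (4) then lies in $[0,2n-2]$ for every $y$. Thus $g_i>0$ for $i\in C$ and $g_i<0$ for $i\notin C\cup\{v\}$, so every maximizer is 1 on $C$ and 0 outside $C\cup\{v\}$. At such an assignment $g_v\ge -1+2>0$, because $v$ has a neighbor in $C$. Hence $\mathbf{1}_{C\cup\{v\}}$ is the unique maximizer.

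The same weights serve for all requests. So a tree can fit the whole training set if and only if it meets all the requests, and such a tree exists if and only if the formula is satisfiable. □

Here $T$ may be any spanning tree of the complete graph. The variant in which $T$ must lie inside a given graph includes this case, and is therefore also hard.

## 4 Margins without Bias Terms

Practical models usually learn their singleton scores. We now show that one more example per request handles this case. Consider the multi-label model of Finley and Joachims [2008], which Meshi et al. [2013] use in their experiments:

$$S(y;x,T,w)=\sum_{ij\in T}w_{ij}y_iy_j+\sum_i (w_i^\top x)\,y_i, \qquad (5)$$

where $y\in\{0,1\}^n$ and the vectors $w_i$ are unrestricted. Let $\Delta$ be the Hamming or the 0/1 loss. The max-margin objective [Taskar et al., 2003] is

$$\ell(T,w)=\frac{\lambda}{2}\|w\|^2+\frac1M\sum_m h^m,$$

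where

$$h^m=\max_y\big[S(y;x^m,T,w)+\Delta(y,y^m)\big]-S(y^m;x^m,T,w)\ \ge 0.$$

**Theorem 4.1.** *For the model of Eq. (5), it is NP-hard to decide whether some $(T,w)$ has $h^m=0$ for all $m$. When $\lambda>0$ is part of the input, it is also NP-hard to approximate $\min_{T,w}\ell(T,w)$ within any constant factor.*

*Proof.* Number the requests of Section 3 as $1,\dots,K$, and let $e_1,\dots,e_K$ be the standard basis of $\mathbb{R}^K$. For the $t$-th request $(v,C)$, use the two examples

$$(e_t,\ \mathbf{1}_{C\cup\{v\}})\qquad\text{and}\qquad(2n\,e_t,\ \mathbf{1}_C).$$

If the formula is unsatisfiable, any tree fails some request $(v,C)$, say the $t$-th. Put $a=w_v^\top e_t$. The score of $\mathbf{1}_{C\cup\{v\}}$ minus that of $\mathbf{1}_C$ is $a$ on the first input and $2na$ on the second. If $a\le0$ the first example has hinge loss at least 1, and otherwise the second does. In particular, $\ell\ge 1/(2K)$ for all $(T,w)$.

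If the formula is satisfiable, take a tree that meets all requests and give its edges weight 2. Set $w_i^\top e_t$ to the value $x_i$ that Eq. (3) assigns for the $t$-th request. On input $e_t$ the score is the one analyzed in Section 3, with unique maximizer $\mathbf{1}_{C\cup\{v\}}$. On input $2n\,e_t$, switching $y_i$ on changes the score by $2nx_i$ plus a number in $[0,2n-2]$. This has the sign of $x_i$, so the unique maximizer is $\mathbf{1}_C$. Scores are integers, so each required output wins by at least 1. Since $\Delta\le n$, multiplying $w$ by $n$ makes every $h^m$ zero. This proves the first claim.

The scaled vector has at most $2nK$ coordinates, each of magnitude at most $2n^2$, and so $\ell\le4\lambda Kn^5$. For any fixed integer $\rho\ge1$, choose $\lambda=1/(16\rho K^2n^5)$. The optimum is then at most $1/(4\rho K)$ for satisfiable formulas and at least $1/(2K)$ for the others. A $\rho$-approximation would tell them apart. □

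## 5 Related Work

The problem and the hardness statement are due to Meshi et al. [2013]. They take the score with bias terms from Sontag et al. [2010], and we follow them in using large biases to hold labels in place. Comparing a training output with its single-label changes, as in Eq. (4), is the idea behind the pseudo-max method of Sontag et al. [2010].

Avoiding parameter identification also avoids a difficulty in Appendix A of the arXiv version of Meshi et al. [2013]. For each edge of their input graph, written $\{1,2\}$ without loss of generality, the appendix includes an example with output $(0,0,3,\dots,n)$ and biases satisfying $x_2(1)-x_2(0)=n^2$. If this edge is not in $T$, changing $y_2$ to 1 alters no feature and gains $n^2$. As written, these examples therefore force every edge of the input graph into $T$, so that reduction needs a repair. Our proof uses this forcing effect deliberately, on a set of alternative edges, and establishes their theorem independently of that appendix.

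The combinatorial ingredients also have precedents. A triangle on two opposite literals and a common vertex is the variable gadget in the textbook reduction from satisfiability to 3-coloring. Darmann et al. [2011] study the complexity of spanning tree problems with disjunctive constraints, including constraints that ask for at least one edge from a given pair. Our requests are constraints of this kind for sets of edges that share an endpoint. Using a linear inequality to force one of several weights to be nonzero is familiar from hardness results for sparse solutions of linear systems [see, e.g., Amaldi and Kann, 1998]. What we add is the encoding in Eq. (3), under which one choice of edge weights fits the examples of all the requests that a tree meets.

## 6 Conclusion

We derived the hardness of learning tree predictors from one type of training example, which asks a vertex to have a neighbor in a given set. The only property of trees used to recover a satisfying assignment is that they have no triangles. Both theorems therefore hold for every class of triangle-free graphs that contains all trees, such as forests, bipartite graphs, and graphs of girth at least $g$ for any $g\ge4$.

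Our reductions leave some natural questions. Does the model of Eq. (5) remain hard to learn when the input dimension is fixed? Which assumptions on the input distribution allow a good tree to be found efficiently?
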